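\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\Reg}{Reg}

\title{When Can a NoBox Attack Be Learned?\\ A Characterization for Bounded Losses\\ by the Bias of the $\gF$-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversarial example game defines the best attack on a whole hypothesis class $\gF$ that makes no queries to the target. This attack depends on the data distribution, of which the attacker has only a sample. We characterize when it can be learned. Let $\gF$ be any class on a countable input space, with $K$ labels and a loss in $[0,1]$. Let $B_n$ be the worst-case bias of the minimum training loss on $n$ examples as an estimate of the minimum risk, or $\gF$-entropy. We prove that optimal attacks can be learned, uniformly over data distributions and threat models, if and only if $B_n\to0$. The minimax error equals $B_n$ up to logarithmic factors in the error and the sample size and an additive $O((K/n)^{1/4})$. The upper bound involves neither the capacity of the generator nor the size of the perturbation sets, and it does not require uniform convergence. It is attained by solving one finite game for each attacked example. In particular, every properly learnable class can be attacked near-optimally, and polynomial learning rates carry over up to logarithms. The minimax error is $\Theta(\sqrt{d/n})$ for binary classes of VC dimension $2\le d\le n$ under the 0--1 loss, and $\widetilde O(d/n)$ for logistic regression with $d$ features and bounded logits.
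\end{abstract}

\section{Introduction}

A deployed classifier can often be fooled by an attacker who never interacts with it. Bose et al.~\cite{bose} formalize this as the \emph{NoBox} setting, in which the attacker has some data and knows a class $\gF$ containing the target. Their \emph{adversarial example game} (AEG) asks for a generator of perturbations that maximizes the loss of the best classifier in $\gF$. They call this loss the $\gF$-entropy of the generated distribution.

The game identifies the attack one would like to have, but it does not say whether the attack can be found from data. The guarantee of \cite{bose} concerns the distribution on which the game is solved, whereas a trained generator is meant to corrupt new examples. Moreover, their equilibrium result assumes that every measurable generator is available. Such a generator can be optimal on a sample and useless elsewhere. The generalization bound of Wang and Farnia~\cite{wang} avoids this by restricting the generator to a family induced by smooth substitute networks, and it pays for the capacity of that family.

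We show that no restriction on the generator is needed. Whether the attack can be learned is decided by a quantity that involves no adversary: how far the training loss of $\gF$ falls below its optimal risk.

\xhdr{Contributions}
We work with a countable input space, finitely many labels and a bounded loss. The class $\gF$ is arbitrary and need not be convex. Let $r_n$ be the minimax suboptimality of an attack learned from $n$ examples, in the worst case over threat models. Let $B_n$ be the worst-case bias of the empirical $\gF$-entropy. Our main result, Theorem~\ref{thm:main}, states that
\[
 r_{m\lceil 2\log_2 m\rceil}\;\le\; O(\log m)\,B_m+\frac1m
 \qquad\text{and}\qquad
 B_{8n}\;\le\; 8\,r_n\ln\frac{e}{r_n}+23\Big(\frac Kn\Big)^{1/4}.
\]
Both inequalities hold for each individual class. The first rests on a branching argument that uses only concavity, boundedness and the bias. The second holds even when each example has just two permitted versions.

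It follows that a class which is properly learnable at a polynomial rate can be attacked at that rate, up to logarithms (Corollary~\ref{cor:learn}). For bounded logistic regression we obtain a fast rate, and for binary VC classes we obtain the rate up to constants (Theorems~\ref{thm:logistic} and~\ref{thm:vc}). All results are statistical: we assume that finite games can be solved and do not bound the cost of solving them.

\section{Background and Preliminaries}

Let $\gX$ be countable, for instance $\mathbb Q^D$. Let $|\gY|=K$ and $\gW=\gX\times\gY$. Each $f$ in the nonempty class $\gF$ has a loss $\ell_f(x,y)=\ell(f(x),y)\in[0,1]$. We write $P\ell_f$ for its integral against a measure $P$ on $\gW$.

\xhdr{The $\gF$-entropy and its bias}
Following \cite{bose}, but for a general loss, the $\gF$-entropy of a distribution $P$ is
\[
H(P)=\inf_{f\in\gF}P\ell_f .
\]
It is $1$-Lipschitz in total variation. As an infimum of linear functions it is concave, and Jensen's inequality $\E H(P)\le H(\E P)$ holds for random $P$.

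\begin{definition}
Let $\widehat P_m$ be the empirical distribution of $m$ independent draws from $P$. The \emph{bias of the $\gF$-entropy} is
\[
B_m=\sup_P\,\big[H(P)-\E H(\widehat P_m)\big].
\]
\end{definition}

We have $0\le B_m\le1$. Also $B_{m+1}\le B_m$, because $\widehat P_{m+1}$ is the average of its leave-one-out versions.

\subsection{NoBox Attacks from Samples}

The learning problem has three components.
\begin{itemize}
\item \textbf{A threat model.} This is a countable set $\Omega$ of instances. Each $\omega\in\Omega$ has a nonempty set $U(\omega)\subseteq\gW$ of permitted outputs, all with the same label. The usual case is $\omega=(x,y)$ and $U(\omega)=\{(x',y):\|x'-x\|_\infty\le\epsilon\}$.
\item \textbf{A generator.} A generator $g$ assigns to each $\omega$ a distribution $g(\omega)$ on $U(\omega)$. For a data distribution $\gD$ on $\Omega$, it induces the adversarial distribution $p_g=\E_{\omega\sim\gD}\,g(\omega)$.
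\item \textbf{An attack learner.} This is a possibly randomized map from samples $S\in\Omega^n$ to generators. It knows $\gF$ and the threat model, but neither $\gD$ nor the target.
\end{itemize}
The value of the game and the \emph{regret} of a generator are
\begin{equation}\tag{AEG}\label{eq:aeg}
V=\sup_g\inf_{f\in\gF}p_g\ell_f=\sup_gH(p_g),
\qquad \Reg(g)=V-H(p_g)\ge0,
\end{equation}
where the supremum is over all generators. A generator of regret $\gamma$ inflicts loss at least $V-\gamma$ on every member of $\gF$, including one chosen after inspecting the generator.

\begin{definition}
The \emph{minimax regret} of attacking $\gF$ is
\[
r_n=\sup_{(\Omega,U)}\ \inf_{S\mapsto\hat g}\ \sup_{\gD}\ \E_{S\sim\gD^n}\Reg(\hat g).
\]
\end{definition}

Our lower bounds use the \emph{pair model}. Its instances are sets of one or two points of $\gW$ with the same label, and $U(\omega)=\omega$. One may picture an input with two fields in random order. The classifier reads the first field, and the attacker may swap them.

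\section{Bagged Adversarial Example Games}

We never extend a generator from the sample to a new instance. Instead, the new instance joins the sample and takes part in the game.

\xhdr{Finite games}
Fix $m\ge1$ and a tolerance $\tau>0$. Given $\omega_1,\dots,\omega_m$, a \emph{solver} returns distributions $\nu_i$ on $U(\omega_i)$ that maximize $H(\frac1m\sum_i\nu_i)$ to within $\tau$. We average its answers over all orderings of the input, which preserves this guarantee by concavity. Then $\nu_i$ depends only on $\omega_i$ and the multiset $Z$ of the other $m-1$ instances. We write $\nu_i=g_Z(\omega_i)$. For each $Z$, this defines a generator $g_Z$ on all of $\Omega$.

\xhdr{The learned generator}
Given $S=(\omega_1,\dots,\omega_n)$ with $n\ge m$, let
\begin{equation}\label{eq:alg}
\hat g(\omega)=\E_T\,g_{S_T}(\omega),\qquad T\text{ uniform among the $(m-1)$-subsets of }[n].
\end{equation}
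To attack $\omega$, one draws $m-1$ examples from $S$, adds $\omega$, and solves the game on these $m$ instances in random order. The output is the perturbation assigned to $\omega$. This takes one call to the solver, and the same sample serves for all future attacks.

\xhdr{Regularized games}
Bose et al.\ also add to the payoff a term $\lambda c_f$, where $c_f$ is the clean loss of $f$ on a reference set. If that set is fixed independently of $S$, our general bounds apply to the losses $(\ell_f+\lambda c_f)/(1+\lambda)$. Their proofs use only that the losses form a family of $[0,1]$-valued functions.

\section{Theoretical results}

We begin with the characterization. Complete proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let $\gX$ be countable, $|\gY|=K$, and let $\gF$ be any class with losses in $[0,1]$.
\begin{enumerate}
\item[(a)] Let $m,b\ge2$ and $L\ge1$ be integers, and let $n\ge L(b-1)m$. For every threat model and every $\gD$, the generator~\eqref{eq:alg} satisfies
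\[
\E\Reg(\hat g)\le (L+1)B_m+mb^{-L}+\tau .
\]
In particular, $r_{Lm}\le(L+1)B_m+1/m$ for $L=\lceil2\log_2m\rceil$.
\item[(b)] For every $n\ge1$,
\[
B_{8n}\le 8\,r_n\ln(e/r_n)+23\,(K/n)^{1/4},
\]
where the first term is $0$ if $r_n=0$. This remains true when $r_n$ is replaced by the minimax regret in the pair model.
\end{enumerate}
Consequently, $r_n\to0$ if and only if $B_m\to0$.
\end{theorem}

\begin{proof}[Proof sketch]
For (a), exchangeability shows that each \emph{fixed} target suffers expected loss at least $V-B_m-\tau$. The difficulty is that regret takes the infimum over targets after $S$ is drawn. We start with $m$ test instances that play one game together. This gives high entropy, but it lets the test instances see each other. We then make $b$ copies of the arrangement with new test instances, and turn all but $m$ of the test instances into training data. Copying cannot lower the expected entropy, and thinning lowers it by at most $B_m$. After $L$ rounds, almost every test instance shares its game only with training data. Such an arrangement can be realized by a generator.

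For (b), we offer the attacker two points. One is a fresh draw from $P$ and the other is a decoy from a hidden finite sample. An attacker who knows the decoys discards them and keeps the entropy high. An attacker with few examples cannot recognize most decoys, so a classifier overfitted to them does well. We pair points whose expected losses are nearly equal, so that the attacker gains little from their other features. Applying this construction at logarithmically many scales accounts for the whole bias.
\end{proof}

In terms of sample size, (b) says the following. If $n$ examples suffice to attack with expected regret $\gamma$, then $O(n+K/\gamma^4)$ examples bring the bias down to $O(\gamma\ln(e/\gamma))$. Some additive term is necessary. For the two constant binary classifiers under the 0--1 loss, every attack is optimal, while $B_m$ is of order $m^{-1/2}$.

The theorem relates attacking to ordinary training. Call $\gF$ \emph{properly learnable at rate $\varepsilon_k$} if some possibly randomized rule maps $k$ draws from any $P$ to a classifier $f\in\gF$ with $\E\, P\ell_f\le H(P)+\varepsilon_k$.

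\begin{corollary}\label{cor:learn}
In the setting of Theorem~\ref{thm:main}, suppose that $\gF$ is properly learnable at a rate $\varepsilon_k\to0$. Then $r_n\to0$. If $\varepsilon_k\le(d/k)^\alpha$ for all $k$, with $d\ge1$ and $0<\alpha\le1$, then $r_n=O\big((d/n)^\alpha\log^3(2n)\big)$.
\end{corollary}

This covers problems that are learnable without uniform convergence, such as bounded Lipschitz convex losses on a Hilbert ball~\cite{ssss}. Rademacher bounds give no guarantee for those problems.

\subsection{A simple setup: logistic regression with fixed features}

Let $\gY=\{\pm1\}$, let $\psi:\gX\to\mathbb R^d$, and let $\gF=\{\beta^\top\psi(\cdot):\beta\in\Theta\}$ with $\Theta$ compact and convex. Assume $|f(x)|\le1$ for all $f$ and $x$. The loss $\ln(1+e^{-yf(x)})$ then lies in an interval of length one, which we may shift to $[0,1]$.

\begin{theorem}\label{thm:logistic}
For every such class, $B_m\le12d/m$, and hence $r_n=O(d\log^2(2n)/n)$. For every $d\ge2$, some such class has $r_n=\Omega(\min\{1,d/n\})$.
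\end{theorem}

The features need not be continuous, and the perturbation sets need not be small.

\subsection{Classes with uniform convergence}

Under uniform convergence, a different analysis of the same generator loses no logarithms. Let
\[
\Rad_m=\sup_P\ \E\sup_{f\in\gF}\frac1m\sum_{i=1}^m\sigma_i\ell_f(w_i),
\]
with independent $w_i\sim P$ and uniform signs $\sigma_i$. This is the Rademacher complexity of the ordinary loss, with no maximization over perturbations.

\begin{theorem}\label{thm:vc}
In the setting of Theorem~\ref{thm:main}, let $m=\lceil n/2\rceil$. For every threat model, every $\gD$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg(\hat g)\le4\Rad_m+2\sqrt{\ln(1/\delta)/n}+\tau .
\]
For every binary class of VC dimension $2\le d<\infty$ under the 0--1 loss, $r_n=\Theta(\min\{1,\sqrt{d/n}\})$. For unions of intervals on $\mathbb Z$, the lower bound also holds under $\ell_\infty$ perturbations of radius one.
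\end{theorem}

In the distributions used for this lower bound, a constant classifier is an optimal defense. Knowing an optimal robust classifier therefore does not remove the attacker's need for data.

\section{Related Work}

The game and the $\gF$-entropy are from Bose et al.~\cite{bose}; related entropies appear in \cite{grunwald,xu}. Meunier et al.~\cite{meunier} and Frank and Niles-Weed~\cite{frank} prove minimax theorems for randomized and for unrestricted classifiers. The closest statistical result is that of Wang and Farnia~\cite{wang}. They study the same transferability criterion for attacks induced by smooth, norm-bounded substitute networks. We compete with all generators, allow any bounded loss class, and give a converse for each class.

On the defender's side, Montasser, Hanneke and Srebro~\cite{mhs} showed that VC classes are robustly learnable. Montasser~\cite{montasser} recently obtained the optimal realizable rate, and Hanneke and Shaeiri~\cite{hanneke} the optimal realizable and agnostic rates, using bagging~\cite{breiman}. Theorem~\ref{thm:vc} is a counterpart for the attacker, and its comparison of retained and omitted examples is close in spirit to \cite{hanneke}. That comparison relies on uniform convergence, which Theorem~\ref{thm:main} does without.

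Placing the true instance among sampled ones and solving the resulting program is an idea used by Dughmi and Xu~\cite{dughmi} for Bayesian persuasion. Their guarantee holds on average over the samples, which corresponds here to a fixed target. Shalev-Shwartz et al.~\cite{ssss} proved that learnability forces the minimum training loss to converge, with a polynomial loss in the rate. Our proof of Corollary~\ref{cor:learn} iterates their resampling argument. The bound on $B_m$ in Theorem~\ref{thm:logistic} is a known stability calculation~\cite{gonen}. Lemma~\ref{lem:thin} and the averaging of exponential moments in Theorem~\ref{thm:vc} follow Hoeffding~\cite{hoeffding}.

\section{Conclusion}

For bounded losses, countable inputs and finitely many labels, optimal NoBox attacks can be learned uniformly over threat models exactly when the bias of the $\gF$-entropy vanishes. Three questions remain. We do not know whether the logarithms in Theorem~\ref{thm:main} are needed, or whether its exponent $1/4$ can be raised to $1/2$. The converse concerns the worst threat model, and a particular one may be easier. Finally, our generator solves a game at attack time, and it is open when a small network can replace that step.

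\section*{Broader Impact}

This work is theoretical and supplies no efficient attack on deployed models. It does bear on how defenses are assessed. An attacker with enough computation and roughly as much data as worst-case training requires can approach the value of the game. Keeping a model secret and blocking queries should not be expected to give more protection than that value allows.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The upper bound}

\begin{lemma}\label{lem:value}
On $m$ independent instances from $\gD$, the solver's outputs satisfy $\E H(\frac1m\sum_i\nu_i)\ge V-B_m-\tau$.
\end{lemma}
\begin{proof}
Fix a generator $g$. The distributions $g(\omega_i)$ are feasible for the solver, so $H(\frac1m\sum_i\nu_i)\ge H(\frac1m\sum_ig(\omega_i))-\tau$. Draw $w_i\sim g(\omega_i)$ independently. The $w_i$ are i.i.d.\ from $p_g$, so Jensen's inequality gives
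\[
\E H\Big(\frac1m\sum_ig(\omega_i)\Big)\ge\E H\Big(\frac1m\sum_i\delta_{w_i}\Big)\ge H(p_g)-B_m .
\]
Take the supremum over $g$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $\nu_1,\dots,\nu_k$ be distributions on $\gW$ with average $\bar\nu$, and let $I$ be a uniform $m$-subset of $[k]$. Then $\E H(\frac1m\sum_{i\in I}\nu_i)\ge H(\bar\nu)-B_m$.
\end{lemma}
\begin{proof}
Draw $j_1,\dots,j_m$ independently and uniformly from $[k]$, and complete the set of their values at random to an $m$-set $I$. By symmetry $I$ is uniform, and given $I$ each $j_t$ is uniform on $I$. Draw $w_t\sim\nu_{j_t}$ independently. The $w_t$ are i.i.d.\ from $\bar\nu$, and the conditional mean of their empirical distribution given $I$ is $\frac1m\sum_{i\in I}\nu_i$. Apply Jensen's inequality and the definition of $B_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\omega_1,\omega_2,\dots$ be i.i.d.\ from $\gD$. A \emph{design} is a finite list of games, each a set of $m$ indices. Every index that occurs is marked \emph{live} or \emph{dead}, and each live index occurs in exactly one game. For a live index $i$, let $\nu_i$ be the solver's output for $\omega_i$ in that game. The \emph{score} of the design is the expectation, over the instances, of $H$ evaluated at the average of these $\nu_i$.

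Start with one game whose $m$ indices are all live. By Lemma~\ref{lem:value}, its score is at least $V-B_m-\tau$. Perform the following two steps $L$ times.
\begin{enumerate}
\item \emph{Copy.} Replace the design by $b$ copies of it. The copies share the dead indices, and each receives its own $m$ new live indices. In each copy, the average of the live outputs has the same law as before. By concavity, the score does not decrease.
\item \emph{Thin.} Choose $m$ of the $bm$ live indices uniformly, independently of the instances, and mark the others dead. The games and the solver's outputs do not change. By Lemma~\ref{lem:thin}, applied conditionally on the instances, the expected score drops by at most $B_m$.
\end{enumerate}
The final design has $m$ live indices and $L(b-1)m\le n$ dead ones. Its expected score is at least $V-(L+1)B_m-\tau$.

Consider the ordered pairs of distinct live indices that share a game. Initially there are $m(m-1)$. Copying multiplies their number by $b$, and each pair survives thinning with probability $\frac{m(m-1)}{bm(bm-1)}\le b^{-2}$. So the expected final number is at most $m^2b^{-L}$. Call a live index \emph{crowded} if its game contains another live index, and let $\chi$ be the fraction of live indices that are crowded. Then $\E\chi\le mb^{-L}$. We can therefore fix a design with
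\begin{equation}\label{eq:design}
\text{score}-\chi\ \ge\ V-(L+1)B_m-mb^{-L}-\tau .
\end{equation}

Relabel so that the dead indices lie in $[n]$ and the live ones outside it, and put $S=(\omega_1,\dots,\omega_n)$. For an uncrowded live index $i$, let $T_i\subseteq[n]$ be the rest of its game, so that $\nu_i=g_{S_{T_i}}(\omega_i)$. For a crowded one, let $T_i=[m-1]$. Write $p_T$ for the adversarial distribution of $g_{S_T}$. Jensen's inequality given $S$, followed by the Lipschitz property, yields
\[
\E H\Big(\frac1m\sum_{i\text{ live}}p_{T_i}\Big)\ \ge\ \E H\Big(\frac1m\sum_{i\text{ live}}g_{S_{T_i}}(\omega_i)\Big)\ \ge\ \text{score}-\chi .
\]
Since $S$ is exchangeable, the left side is unchanged when a permutation $\pi$ of $[n]$ is applied to all the $T_i$. The average of $\frac1m\sum_ip_{\pi(T_i)}$ over all $\pi$ is $p_{\hat g}$. Concavity gives $\E H(p_{\hat g})\ge\text{score}-\chi$, and \eqref{eq:design} proves the claim. For the bound on $r_{Lm}$, take $b=2$ and let $\tau\to0$.
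\end{proof}

\subsection{The lower bound}

Fix an attack learner for the pair model whose expected regret from $n$ instances is at most $r\in(0,1]$ for every $\gD$. Put $N=8n$ and fix a distribution $P$ on $\gW$. With $w_i$ i.i.d.\ from $P$, define
\[
h(t)=\E H\Big(\frac1N\Big(\sum_{i=1}^{N-t}\delta_{w_i}+tP\Big)\Big),\qquad t=0,\dots,N .
\]
Then $h(0)=\E H(\widehat P_N)$, $h(N)=H(P)$ and $|h(t)-h(t')|\le|t-t'|/N$.

\begin{lemma}\label{lem:decoy}
For all integers $s,M\ge1$ with $4s\le N$,
\[
h(4s)-h(3s)\le 2r+\frac{4s}{NM}+\frac{3M\sqrt{Ks}}{N}.
\]
\end{lemma}

\begin{proof}
Fix the values of $w_1,\dots,w_{N-4s}$, which we call \emph{public points}, and let $\mu$ be the sum of their point masses. For a measure $\nu$ of mass $4s$, write $G(\nu)=H((\mu+\nu)/N)$. Let $\mathbf a=(a_1,\dots,a_s)$ be i.i.d.\ from $P$, and set
\[
G_1=G(4sP),\qquad G_0=\E\,G\Big(\sum_{i=1}^s\delta_{a_i}+3sP\Big).
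\]
It suffices to bound $G_1-G_0$, since its average over the public points is $h(4s)-h(3s)$.

\xhdr{Step 1: an overfitted target}
Fix $\eta>0$. Choose $f_{\mathbf a}\in\gF$, as a symmetric function of $\mathbf a$, to minimize the risk under $(\mu+\sum_i\delta_{a_i}+3sP)/N$ to within $\eta$. For $w,w'$ in the support of $P$, define
\[
u(w)=\E\,\ell_{f_{\mathbf a}}(w),\qquad v(w,w')=\E[\ell_{f_{\mathbf a}}(w)\mid a_1=w'] .
\]
Let $\bar u=\E\, u(a_1)$, $\bar v=\E\, v(a_1,a_1)$ and $\rho=\E\,\mu\ell_{f_{\mathbf a}}$. The choice of $f_{\mathbf a}$ gives
\begin{equation}\label{eq:fit}
(\rho+s\bar v+3s\bar u)/N\le G_0+\eta .
\end{equation}
Fix $w$. The variable $v(w,a_i)-u(w)$ is the $L^2$ projection of $\ell_{f_{\mathbf a}}(w)$ onto the mean-zero functions of $a_i$. These $s$ subspaces are orthogonal, and $\ell_{f_{\mathbf a}}(w)$ has variance at most $1/4$. Hence
\begin{equation}\label{eq:bessel}
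\sum_{w'}P(w')\big(v(w,w')-u(w)\big)^2\le\frac1{4s}.
\end{equation}

\xhdr{Step 2: pairing similar points}
Partition the support of $P$ into at most $KM^2$ cells, so that on each cell the label is constant and both $u(w)$ and $v(w,w)$ vary by at most $1/M$. By Cauchy--Schwarz, $\sum_c\sqrt{P(c)}\le M\sqrt K$, where $c$ ranges over the cells. Let $P^w$ denote $P$ conditioned on the cell of $w$. Let $Q$ be the law of $(a,a')$ with $a\sim P$ and $a'\sim P^a$. This law is symmetric. By \eqref{eq:bessel} and Cauchy--Schwarz within each cell,
\begin{equation}\label{eq:influence}
\E_Q|v(a',a)-u(a')|\le\sum_c\frac{P(c)}{\sqrt{4sP(c)}}\le\frac M2\sqrt{\frac Ks}.
\end{equation}

\xhdr{Step 3: the data distribution}
Draw decoys $z_1,\dots,z_{2s}$ i.i.d.\ from $P$. An instance of $\gD_z$ is generated by first choosing a \emph{source}.
\begin{itemize}
\item Each public point $w_i$ is chosen with probability $1/N$ and yields the instance $\{w_i\}$.
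\item Each \emph{slot} $j\in[2s]$ is chosen with probability $2/N$ and yields $\{z_j,a'\}$, where $a'\sim P^{z_j}$ is drawn afresh.
\end{itemize}
Call $w_i$, respectively $a'$, the genuine point of the instance. The conditional law of the genuine point given the instance is a generator. Thus the value $V_z$ of the game under $\gD_z$ is at least $G(2\sum_jP^{z_j})$. The expected total variation distance between $\frac1{2s}\sum_jP^{z_j}$ and $P$ is at most $\frac12\sum_c\sqrt{P(c)/(2s)}$. This part of the distribution has weight $4s/N$, so
\begin{equation}\label{eq:informed}
\E V_z\ge G_1-M\sqrt{2Ks}/N .
\end{equation}

\xhdr{Step 4: the learner's performance}
Let $g$ be the generator learned from $S\sim\gD_z^n$. The sources of the $n$ instances are independent of $z$, and the expected number that are slots is $4sn/N=s/2$. With probability at least $1/2$, therefore, at most $s$ slots are used.

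Condition on any such list of sources, and fix a set $I$ of $s$ unused slots. The decoys are still i.i.d.\ from $P$, so \eqref{eq:informed} still holds. Moreover, $z_I$ is independent of the pair $(g,(z_j)_{j\notin I})$. We bound the expected loss of the target $f=f_{z_I}$ on a new instance attacked by $g$, according to its source.

The public points together contribute $\rho/N$.

For a slot $j\notin I$, the output of $g$ is independent of $f$ and lies in the cell of $z_j$. Its expected loss is at most $\bar u+1/M$.

For a slot $j\in I$, the pair $(z_j,a')$ has law $Q$ and is independent of $g$. Given $g$ and $(z_j,a')=(a,a')$, the expected loss of $f$ at a point $w$ is $v(w,a)$. Let $q(a,a')$ be the probability, averaged over $g$, of outputting $a$ on the instance $\{a,a'\}$, with the convention $q(a,a)=1/2$. Then $q(a,a')+q(a',a)=1$, and the expected loss is
\[
\E_Q\big[q(a,a')\,v(a,a)+q(a',a)\,v(a',a)\big].
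\]
Replace $v(a',a)$ by $u(a')$, at the cost given in \eqref{eq:influence}. Put $\phi(w)=v(w,w)+u(w)$, which varies by at most $2/M$ on a cell. By the symmetry of $Q$, the resulting expression equals
\[
\E_Q[q(a,a')\phi(a)]=\tfrac12\E_Q\big[q(a,a')\phi(a)+q(a',a)\phi(a')\big]\le\frac{\bar v+\bar u}2+\frac1M .
\]

There are $s$ slots of each kind, each of probability $2/N$. Adding the contributions and using \eqref{eq:fit},
\[
\E H(p_g)\le\E\,p_g\ell_f\le\frac{\rho+s\bar v+3s\bar u}{N}+\frac{4s}{NM}+\frac{M\sqrt{Ks}}N\le G_0+\eta+\frac{4s}{NM}+\frac{M\sqrt{Ks}}N .
\]
Together with \eqref{eq:informed}, this shows that the conditional expected regret is at least
\[
G_1-G_0-\eta-\frac{4s}{NM}-\frac{3M\sqrt{Ks}}N .
\]
This holds on an event of probability at least $1/2$. Regret is nonnegative and its overall mean is at most $r$, so the last display is at most $2r$. Let $\eta\to0$.
\end{proof}

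\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $N\ge K$, since otherwise the bound exceeds one. Let $t_0=N$, $s_i=\lfloor t_i/4\rfloor$ and $t_{i+1}=3s_i$. Then $t_i\le(3/4)^iN$, so $\sum_it_i\le4N$ and $\sum_i\sqrt{t_i}\le7.5\sqrt N$. Also $t_i-4s_i\le\min\{3,t_i\}\le2\sqrt{t_i}$. The Lipschitz property of $h$ and Lemma~\ref{lem:decoy} (whose conclusion is trivial for $s=0$) give
\[
h(t_i)-h(t_{i+1})\le2r+\frac{t_i}{NM}+\frac{4M\sqrt{Kt_i}}N .
\]
Sum over $0\le i<\Lambda$ and use $h(t_\Lambda)-h(0)\le(3/4)^\Lambda$ to obtain
\[
H(P)-\E H(\widehat P_N)\le2\Lambda r+(3/4)^\Lambda+\frac4M+30M\sqrt{K/N}.
\]
With $\Lambda=\lceil4\ln(1/r)\rceil$, the first two terms total at most $8r\ln(e/r)$. With $M=\lfloor(N/K)^{1/4}\rfloor$, the last two total at most $38(K/N)^{1/4}\le23(K/n)^{1/4}$. Take the supremum over $P$, and let $r$ decrease to the minimax regret in the pair model. That regret is at most $r_n$, and $r\ln(e/r)$ is continuous and increasing on $[0,1]$. This proves (b).
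\end{proof}

Finally, if $r_n\to0$, then (b) and monotonicity give $B_m\to0$. Conversely, (a) with $L=1$ and $b=m^2$ gives $r_n\le2B_m+1/m$ for $n\ge m^3$. This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:learn}}

Let $A_k=\max_{j\le k}jB_j$. We first show that
\begin{equation}\label{eq:rec}
mB_m\le m\varepsilon_k+A_k\qquad(1\le k\le m).
\end{equation}
Draw $w_1,\dots,w_m$ i.i.d.\ from $P$. Draw $k$ indices from $[m]$ with replacement, and train $f$ on the corresponding points. The learning guarantee, applied to $\widehat P_m$, gives $\E\widehat P_m\ell_f\le\E H(\widehat P_m)+\varepsilon_k$.

Now condition on the indices, and suppose that $j$ of them are distinct. Since $f\in\gF$, its expected total loss on those $j$ points is at least $j\,\E H(\widehat P_j)\ge jH(P)-A_k$. Every other point is independent of $f$ and has expected loss at least $H(P)$. Thus $\E\widehat P_m\ell_f\ge H(P)-A_k/m$, which proves \eqref{eq:rec}.

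Since $A_k\le k$, we get $B_m\to0$ whenever $\varepsilon_k\to0$, and hence $r_n\to0$. If $\varepsilon_k\le(d/k)^\alpha$, take $k=\lfloor m/2\rfloor\ge m/3$ for $m\ge2$. This gives $mB_m\le3d^\alpha m^{1-\alpha}+A_{\lfloor m/2\rfloor}$. The right side is nondecreasing in $m$ and at least $A_1$, so it also bounds $A_m$. Iterating down to $A_1\le1$ yields $B_m\le3\log_2(2m)\,(d/m)^\alpha$. Apply Theorem~\ref{thm:main}(a) with $m$ of order $n/\log n$.\qed

\section{Proofs of Theorems~\ref{thm:logistic} and~\ref{thm:vc}}

\subsection{Upper bound for logistic regression}

On $[-1,1]$ the logistic loss is $1$-Lipschitz and has second derivative at least $1/6$. Given $m$ points $w_j=(x_j,y_j)$, let $\hat f$ minimize their total loss, and let $f_i$ minimize it with point $i$ omitted. Put
\[
\Delta_i=\ell_{f_i}(w_i)-\ell_{\hat f}(w_i),\qquad e^{(i)}=\big(f_i(x_j)-\hat f(x_j)\big)_{j\le m}.
\]
The vectors $e^{(i)}$ lie in the column space of the $m\times d$ feature matrix. Let $\Pi$ be the orthogonal projection onto that space. We use, in order, strong convexity with the optimality of $\hat f$, the optimality of $f_i$, the Lipschitz bound, and Cauchy--Schwarz:
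\[
\tfrac1{12}\|e^{(i)}\|^2\le\sum_j\big(\ell_{f_i}(w_j)-\ell_{\hat f}(w_j)\big)\le\Delta_i\le|e^{(i)}_i|\le\sqrt{\Pi_{ii}}\,\|e^{(i)}\| .
\]
Hence $\Delta_i\le12\Pi_{ii}$ and $\sum_i\Delta_i\le12d$. For i.i.d.\ points, $f_i$ is independent of $w_i$, so $\E\ell_{f_i}(w_i)\ge H(P)$. Therefore $B_m\le12d/m$, and Theorem~\ref{thm:main}(a) gives the bound on $r_n$.

\subsection{Upper bound under uniform convergence}

Fix a generator $g$, a sign, and $k\ge m$ independent instances. Consider the deviation
\[
\xi=\sup_f\ \pm\Big(\frac1k\sum_{i=1}^kg(\omega_i)\ell_f-p_g\ell_f\Big).
\]
Draw $w_i\sim g(\omega_i)$. Jensen's inequality and symmetrization give $\E\xi\le2\Rad_k$, and leave-one-out averaging gives $\Rad_k\le\Rad_m$. Changing one instance changes $\xi$ by at most $1/k$. The bounded differences inequality~\cite{blm} therefore gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda(\xi-2\Rad_m)}\le e^{\lambda^2/(8m)}\qquad(\lambda\ge0).
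\end{equation}

Let $T$ and $A$ be uniform subsets of $[n]$ of sizes $m-1$ and $m$. Let $p_T$ be the adversarial distribution of $g_{S_T}$, and define
\[
\hat p_T=\frac1{n-m+1}\sum_{i\notin T}g_{S_T}(\omega_i),\qquad \bar\nu_A=\frac1m\sum_{i\in A}g_{S_{A\setminus\{i\}}}(\omega_i).
\]
The bijection $(T,i)\mapsto(T\cup\{i\},i)$ shows that $\E_T\hat p_T=\E_A\bar\nu_A$ for every $S$. Fix any generator $g$, and put
\[
\zeta_T=\sup_f(\hat p_T-p_T)\ell_f,\qquad \xi_A=\sup_f\Big(p_g-\frac1m\sum_{i\in A}g(\omega_i)\Big)\ell_f .
\]
The solver's guarantee gives $H(\bar\nu_A)\ge H(p_g)-\xi_A-\tau$. So for every $f$,
\[
p_{\hat g}\ell_f=\E_T\,p_T\ell_f\ge\E_A\,\bar\nu_A\ell_f-\E_T\zeta_T\ge H(p_g)-\tau-\E_A\xi_A-\E_T\zeta_T .
\]
Each $\xi_A$ satisfies \eqref{eq:mgf}. So does each $\zeta_T$, by conditioning on $S_T$ and using $n-m+1\ge m$. The sum $\E_A\xi_A+\E_T\zeta_T$ is a convex combination of the variables $2\xi_A$ and $2\zeta_T$. Convexity of the exponential gives
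\[
\E\exp\Big(\lambda\big(H(p_g)-H(p_{\hat g})-\tau-4\Rad_m\big)\Big)\le e^{\lambda^2/(2m)}\le e^{\lambda^2/n}.
\]
Let $H(p_g)\to V$. Markov's inequality with $\lambda=nt/2$ yields $\Pr[\Reg(\hat g)>4\Rad_m+\tau+t]\le e^{-nt^2/4}$, which is the stated bound. For a binary class of VC dimension $d$ under the 0--1 loss, $\Rad_m\le C\sqrt{d/m}$ with a universal constant $C$ \cite[Chapter~13]{blm}. Hence $r_n=O(\sqrt{d/n})$.

\subsection{Lower bounds}

We use Assouad's method. Let $k=\lfloor d/2\rfloor$ and $\eta=\frac12\min\{1,\sqrt{k/n}\}$, and take $2k$ distinct inputs $x_j^{\pm}$, $j\in[k]$. For $\theta\in\{\pm1\}^k$, define $\gD_\theta$ in the pair model as follows. For each $j$, the negative instance with inputs $\{x_j^+,x_j^-\}$ has probability $1/(2k)$. The positive instance with the single input $x_j^\pm$ has probability $(1\pm\theta_j\eta)/(4k)$.

A generator places negative mass $(1\pm s_j)/(4k)$ on $x_j^\pm$, for some $s_j\in[-1,1]$. Flipping one coordinate of $\theta$ changes $\gD_\theta$ by a Kullback--Leibler divergence of
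\[
\frac\eta{2k}\ln\frac{1+\eta}{1-\eta}\le\frac{2\eta^2}k\le\frac1{2n}.
\]
By Pinsker's inequality, the two laws of $S$ are within total variation $1/2$. Thus, for uniform $\theta$, any learner and every $j$,
\begin{equation}\label{eq:assouad}
\Pr\big[\,|s_j-\theta_j\eta|\ge\eta\,\big]\ge1/4 .
\end{equation}

\xhdr{VC classes}
Choose the $2k$ inputs from a shattered set. The entropy is then the sum, over these inputs, of the smaller of the positive and the negative mass:
\[
H(p_g)=\frac12-\frac1{4k}\sum_j|s_j-\theta_j\eta| .
\]
So $V=1/2$, and by \eqref{eq:assouad} the expected regret is at least $\eta/16$. A constant classifier has loss exactly $1/2$ under every attack, so it is an optimal defense.

\xhdr{Radius-one perturbations}
Let $\gF$ consist of the unions of at most $2k$ intervals of $\mathbb Z$, a class of VC dimension $4k$. With the same probabilities as above, put the negative instances at $10j$ and the positive ones at $10j\pm2$. Their perturbation sets meet at $x_j^\pm=10j\pm1$. Balancing the two labels at these points shows that $V\ge1/2$.

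For any generator, choose $s_j\in[-1,1]$ so that its negative masses at $x_j^\pm$ are at most $(1\pm s_j)/(4k)$. A classifier in $\gF$ can label the perturbation set of each positive instance entirely positive or entirely negative, and all other points negative. Hence $H(p_g)$ is at most the expression displayed above, and the expected regret is again at least $\eta/16$.

\xhdr{Logistic regression}
Return to the pair model. Take one-hot features for the $2k$ inputs and $\Theta=[-1,1]^d$. Balancing the labels gives $V=\ln2$. Consider an input with positive mass $m_+$ and negative mass $m_-$, so that $m_++m_-\le1/k$. Give it the logit $t=k(m_+-m_-)\in[-1,1]$. Since $\ln(1+e^{-t})\le\ln2-t/2+t^2/8$, this input contributes at most
\[
(m_++m_-)\ln2-\tfrac38k(m_+-m_-)^2
\]
to the risk. Summing over the inputs gives $\Reg(g)\ge\frac3{64k}\sum_j(s_j-\theta_j\eta)^2$. By \eqref{eq:assouad}, the expected regret is at least $3\eta^2/256=\Omega(\min\{1,d/n\})$.\qed

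\end{document}
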